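# On the price of modularity in reactive control architectures with black-box actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Biggar, Zamani and Shames measured the modularity of a reactive controller by its *essential complexity*. They showed that the generalised Behavior Trees ($k$-BTs) are exactly the decision structures which minimise it, and suggested enforcing modularity by bounding it. We determine what such a bound costs in size.

We consider $n$-node binary decision structures whose actions are black boxes: any action may return Success, Failure or Running, and is selected if ticked while Running. An implementation must select the same action on every input. It may repeat actions and relabel their Success and Failure. We prove that the worst-case size of a binary implementation of essential complexity at most $e$ is $n^{\Theta(\log(2n/e))}$. For $k$-BTs, with $k$ between 2 and a small constant times $n$, it is $n^{\Theta(E)}$, where
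$$E=1+\frac{\log(n/k)}{\log\big(2\log n/\log(n/k)\big)}.$$
The latter lower bound holds for every controller of treewidth at most $k$, with or without cycles. Polynomial size can therefore be guaranteed exactly when $e=\Omega(n)$ in the first case, and exactly when $k\ge n/(\log n)^{O(1)}$ in the second.

## 1 Introduction

A design discipline makes systems easier to understand by forbidding some ways of building them. To judge a discipline we need to know both its benefits and its costs. For modularity in reactive control, the benefits have been made precise. In this paper we determine the cost in size.

Biggar, Zamani and Shames [1] introduced *decision structures*, a graph model which includes Behavior Trees (BTs), Decision Trees and Teleo-Reactive programs. They showed that every decision structure has a unique decomposition into modules, and that modules can be modified and verified locally. Adapting McCabe [8], they defined the *essential complexity* of a structure as the complexity of the worst part of this decomposition. The structures of essential complexity 1 are the $k$-BTs, and BTs have since been described as "optimally modular" [5]. The paper closes by proposing that state machines could be kept modular by requiring low essential complexity.

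This raises a question. Suppose a designer has a controller with $n$ nodes, and must deliver the same behavior within a given modularity budget. How large must the result be?

One might hope for a middle ground. Strict BTs may be expensive, but moderately complex modules, or a moderate number of return values, might suffice for any controller at polynomial cost. For black-box actions we show that in the worst case they do not. The table gives the worst-case size for an $n$-node binary decision structure.

| Budget $b$ | Binary, essential complexity $\le b$ | $b$-BT, or treewidth $O(b)$ |
|---|---|---|
| $2\le b\le n^{0.99}$ | $n^{\Theta(\log n)}$ | $n^{\Theta(\log n)}$ |
| $n/2^{\sqrt{\log n}}$ | $n^{\Theta(\sqrt{\log n})}$ | $n^{\Theta(\sqrt{\log n}/\log\log n)}$ |
| $n/\log n$ | $n^{\Theta(\log\log n)}$ | polynomial |
| $\Omega(n)$ | polynomial | polynomial |

Thus allowing essential complexity $n^{0.99}$ improves on ordinary BTs only by a constant factor in the exponent. Moreover, no controller of treewidth $k$ improves on $k$-BTs by more than a constant factor in the worst-case exponent, whatever loops or jumps it uses.

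Our main contributions are these two tight trade-offs (Theorems 5.1 and 5.2) and a resulting size hierarchy among the $k$-BTs (Corollary 5.4).

Section 2 discusses earlier work, and Sections 3 and 4 set up the model. Section 5 states the results. Sections 6 and 7 develop the upper and lower bounds, Section 8 gives an example and Section 9 concludes. Proofs are collected in the Appendix.

## 2 Related Work and Contributions

The $k$-BTs were introduced in [2]. Translations between BTs and other architectures appear in [4]. The hierarchy of [3] classifies which behaviors each architecture can express, with and without auxiliary variables, but not at what size. Iovino et al. [6] compare the sizes and edit distances of BTs and Finite State Machines (FSMs) on particular tasks, and practitioners report a "branching explosion" when modelling with BTs [7].

Similar questions have a long history in structured programming. Böhm and Jacopini [9] removed jumps using auxiliary variables, and Kosaraju [10] studied hierarchies of control constructs. Size lower bounds are known when the new program must simulate the old one step by step [11, 12]. A reactive controller has more freedom, because it can tick an action again to recover a value it has forgotten. Our lower bounds allow this. Thorup [13] showed that structured programs have small treewidth, and Lemma 4.3 is an analogue for decision structures.

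Our techniques are closer to complexity theory. Black-box actions force a controller to be *thrifty*, much as in Cook et al. [14]. The halving construction in Lemma 6.2 is Savitch's [15]. For ordinary BTs, an $n^{\Omega(\log n)}$ lower bound can be derived from the FORK game of Grigni and Sipser [16] by the method of Karchmer and Wigderson [17], so we do not count that endpoint as a contribution. The difficulty here is to handle modules and separators which are almost as large as the original controller.

Charging a computation for each separate stretch of a path that it knows is the idea behind Rossman's pathset method [18, 19], which gives $n^{\Omega(\log \ell)}$ lower bounds for restricted formulas detecting short paths of length $\ell$. We combine this idea with an entropy argument on separators. Size–treewidth trade-offs for circuits [20] and width hierarchies for monotone algebraic branching programs [21] have also been studied, in different models. We know of no earlier tight trade-off between size and essential complexity, or between size and the number of return values.

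## 3 Preliminaries

### 3.1 Mathematical notation

Logarithms are to base 2. Components and tree decompositions ignore the directions of arcs.

A *tree decomposition* of a graph is a rooted tree of node sets, called *bags*. The bags containing any given node must form a nonempty subtree, and the ends of each arc must share a bag. The *treewidth* is the least possible maximum bag size, minus one. The *adhesion* of a decomposition is the largest intersection of two adjacent bags. We use a standard separator property (cf. [22]).

**Lemma 3.1.** *Let a graph have a tree decomposition and nonnegative node weights of total 1. For any $D\ge1$ there are at most $D$ bags whose deletion leaves only components of weight at most $1/D$.*

To find them, repeatedly choose a lowest bag whose subtree holds remaining weight more than $1/D$, and discard the nodes of that subtree.

### 3.2 Decision structures, modules and $k$-BTs

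We recall the definitions of [1]. A *decision structure* is an acyclic graph with one source. Its nodes are labelled by actions, and the arcs out of each node are labelled by distinct return values. Execution begins at the source. The current action is ticked, and the arc labelled by its return value is followed. If there is no such arc, that action is *selected* and the structure returns its value. The value Running labels no arc. A structure is *binary* if its only labels are $\mathbf s$ (Success) and $\mathbf f$ (Failure).

A *module* is a node set $X$ which induces a decision structure and satisfies two conditions. First, all arcs into $X$ go to its source. Second, if an arc with some label leaves $X$ for $v$, then every node of $X$ has an arc with that label, ending in $X\cup\{v\}$. Any node can be *expanded* into a module, which then acts as a single action [1, Definition 6.10 and Theorem 7.1].

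The *module decomposition* recursively partitions a structure into modules, called *factors*. Each quotient either has only trivial modules, or is a longest possible path with a single label [1, Lemmas 6.11–6.14]. The *cyclomatic complexity* of a structure is
$$\#\text{arcs}+\#\text{sinks}-\#\text{nodes}+1\;=\;1+\sum_{v\text{ not a sink}}(\operatorname{outdeg}v-1).$$
The *essential complexity* is the largest cyclomatic complexity of a quotient in the decomposition. It never exceeds the cyclomatic complexity.

A *$k$-BT* is a tree with actions at the leaves and operators $*_1,\dots,*_k$ at the internal nodes. The tree $A*_iB$ ticks $A$. If $A$ returns $i$, it ticks $B$ and returns the value of $B$. Otherwise it returns the value of $A$. The last leaf ticked is selected. BTs are the case $k=2$, with Sequence $\to$ as $*_{\mathbf s}$ and Fallback $?$ as $*_{\mathbf f}$. The $k$-BTs correspond to the decision structures with at most $k$ labels and essential complexity 1 [1, Theorem 6.23].

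## 4 Implementing one architecture by another

Structural equivalence, as defined in [1], preserves the number of nodes and the essential complexity. To trade one for the other we must allow actions to be repeated.

Let $Z$ be a binary decision structure with distinct actions. An *input* assigns each action one of $\mathbf s$, $\mathbf f$ and Running. The actions are *black boxes*, meaning that every such assignment is possible. The *route* of an input is the path that $Z$ follows on it.

**Definition 4.1.** A *copy* of an action $\alpha$ has the behavior of $\alpha$ and a *decorator* $\theta$, which maps $\{\mathbf s,\mathbf f\}$ to arbitrary return values, possibly Running. It returns $\theta(v)$ when $\alpha$ returns $v\in\{\mathbf s,\mathbf f\}$, and Running when $\alpha$ does. A *constant* is a copy of the source action of $Z$ with a constant decorator.

**Definition 4.2.** A *controller* is a finite graph with a start node, labelled by copies and executed like a decision structure. Cycles and parallel arcs are allowed. It *implements* $Z$ if on every input it stops at a copy of the action which $Z$ selects. Its *size* is its number of nodes. For a $k$-BT this is the number of leaves.

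Modular controllers have small separators.

**Lemma 4.3.** *A decision structure with at most $d$ labels and essential complexity at most $e$ has a tree decomposition with bags of size at most $7e+d$ and adhesion at most $d+2$.*

We also need a parameter of the structure being implemented.

**Definition 4.4.** Given a topological order $v_1,\dots,v_n$ of $Z$, let $F_0=\{v_1\}$. For $i\ge1$, let $F_i$ be the set of nodes after $v_i$ which receive an arc from $\{v_1,\dots,v_i\}$. The *width* of $Z$ is the minimum of $\max_i|F_i|$ over all topological orders. It is at most $n$.

**Remark 1 (The role of Running).** Ticking an action off the route risks selecting it, and our lower bounds depend on this. If all non-sink nodes were Conditions, which never return Running, then decision structures would be branching programs and BTs would be Boolean formulas. A superpolynomial lower bound would then separate non-uniform logarithmic space from $\mathsf{NC}^1$, and we make no such claim. The upper bounds hold in both settings.

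**Remark 2 (What is counted).** As in [1], there is no Parallel node. We require the selected action to be preserved, but not the overall return value. Every occurrence of a subtree is counted, since a subtree referenced from several places can serve as the target of a jump.

## 5 The price of modularity

We first fix the number of return values and bound the complexity of the modules.

**Theorem 5.1.** *Let $n\ge2$ and $1\le e\le n$.*

*(a) Every binary decision structure with $n$ nodes is implemented by a binary decision structure of essential complexity at most $e$ and size $n^{O(\log(2n/e))}$.*

*(b) Fix $d\ge2$. For some binary decision structure with at most $n$ nodes, every implementing decision structure with at most $d$ labels and essential complexity at most $e$ has size $n^{\Omega(\log(2n/e))}$. The implied constant depends only on $d$.*

Next we let the interfaces grow.

**Theorem 5.2.** *There is an integer $A_0$ such that the following holds whenever $2\le k\le c/A_0$ and $c\le n$. Put*
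$$\kappa=\frac{\log c}{\log(c/k)},\qquad E=1+\frac{\log(n/k)}{\log 2\kappa}.$$

*(a) Every binary decision structure with $n$ nodes and width at most $c$ is implemented by a $k$-BT of size $c^{O(E)}$.*

*(b) For some binary decision structure with at most $n$ nodes and width at most $c$, every implementing controller of treewidth less than $9k$ has size $c^{\Omega(E)}$.*

Taking $c=n$ covers all binary decision structures. By Lemma 4.3, part (b) applies to $k$-BTs, and even to structures with both $k$ labels and essential complexity $k$.

**Corollary 5.3.** *All $n$-node binary decision structures have polynomial-size binary implementations of essential complexity at most $e(n)$ if and only if $e(n)=\Omega(n)$. They all have polynomial-size $k(n)$-BTs, where $k(n)\ge2$, if and only if $k(n)\ge n/(\log n)^{O(1)}$.*

Taking $c$ close to $k$ shows that a constant-factor saving in return values can raise the size to an unbounded power.

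**Corollary 5.4.** *Let $k\ge4$ and $n\ge(A_0k)^2$. Some binary decision structure is implemented by an $A_0k$-BT of size at most $n$, while every $k$-BT implementing it has size $n^{\Omega(\log k/\log\log k)}$.*

**Remark 3 (Auxiliary variables).** The usual way to turn a graph into a BT stores the current node in a variable [3, 4]. Theorem 5.2 also holds for BTs with an initialised $k$-valued variable, which extra leaves can write and test.

For the lower bound, the pairs (leaf, value) form a controller, with constants in place of the extra leaves. It has bags of size at most $9k$ by Lemma 4.3. It is larger than the tree by a factor of at most $k$, which is absorbed when $E$ is large. For bounded $E$, a path on $n$ nodes gives the bound.

For the upper bound, let each leaf of the $k$-BT write its value and succeed, unless that value is Running. Then replace $A*_iB$ by $A\to([\text{variable}\ne i]\;?\;B)$.

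So guaranteeing polynomial size requires a variable of $\log n-O(\log\log n)$ bits, almost enough to name the node itself.

## 6 Building modular implementations

Fix a topological order of $Z$ with every $|F_i|\le c$. Let $\rho_i$ be the first node of the route which comes after $v_i$ in this order, if there is one, and put $\rho_0=v_1$. Then $\rho_i\in F_i$.

**Definition 6.1.** Let $i<j$ and $u\in F_i$, and let $\varphi$ map $F_j$ to return values other than Running. An *$(i,j,u,\varphi)$-probe* is a decision structure which behaves as follows on every input with $\rho_i=u$. If $\rho_j$ exists, it returns $\varphi(\rho_j)$. Otherwise it selects the last action of the route and returns Running. Its *length* is $j-i$.

A $(0,n,v_1,\emptyset)$-probe implements $Z$. Probes can be built by halving.

**Lemma 6.2.** *Let $i<l<j$, and let $\varphi$ take values in $\{\mathbf s,\mathbf f\}$. Let $\chi_x$ map $x$ to $\mathbf s$ and the rest of $F_l$ to $\mathbf f$. For each $x\in F_l$, let $A_x$ be an $(i,l,u,\chi_x)$-probe and $B_x$ an $(l,j,x,\varphi)$-probe. Then the Fallback of all the structures $A_x\to B_x$ is an $(i,j,u,\varphi)$-probe.*

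To make use of more return values, we use them as addresses. A *box* is a $k$-BT with finitely many outcomes other than Running, which can be built, within a fixed size bound, to report these outcomes by any values we choose.

**Lemma 6.3.** *Consider a list of boxes in which each outcome either names a later box to run next, or is one of $t$ final values. Suppose that every prefix of the list names at most $k-t$ boxes outside that prefix. Then some $k$-BT, using each box at most once, runs this network from its first box.*

A return value cannot name every node of $F_l$, but it can name a node within a small group. We record the group by branching in the tree. This allows the recursion to have many parts at each level.

**Lemma 6.4.** *Suppose $k\le c$ and $t=\lfloor k/(9\log c)\rfloor\ge2$. Put $g=\lceil\log(c/t)\rceil$ and $K=1+\lceil(\log c)/g\rceil$. If every probe of length at most $\ell$ with at most $t$ values can be built as a $k$-BT of size at most $N$, then every such probe of length at most $K\ell$ can be built with size at most $c^4N$.*

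## 7 Why modular implementations must be large

### 7.1 Shift structures

Our hard instances are missions of $M$ steps, in which the right variant of each step depends on the last $r$ outcomes. Identify $\mathbf s,\mathbf f$ with $1,0$, and put $w=2^r$.

**Definition 7.1.** The *shift structure* $Z_{r,M}$ has the nodes $(i,u)$, with $1\le i\le M$ and $u\in\{0,1\}^r$, which are reachable from $(1,0^r)$. For $i<M$, the arc labelled $b$ goes from $(i,u_1\dots u_r)$ to $(i+1,u_2\dots u_rb)$.

It has at most $Mw$ nodes, and ordering it by layers shows that its width is at most $2w$.

Each string $y\in\{0,1\}^M$ defines an input. With $y_i=0$ for $i\le0$, the action $(i,u)$ returns $y_i$ if $u=y_{i-r}\dots y_{i-1}$, and Running otherwise. In the first case we call its copies *legal*. A copy of $(i,u)$ has *position* $i$. It *reads* bit $i$, *checks* the bits $i-r,\dots,i-1$, and *touches* all $r+1$ of these. Probabilities are over uniform choices of the bits that have not been fixed.

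For the rest of this section, $P$ is a controller implementing $Z_{r,M}$, with a tree decomposition whose bags have size at most $h\le w^{3/2}$. We assume $r$ is sufficiently large. We delete arcs whose labels their tails cannot return, so every node has at most two out-arcs.

### 7.2 Traces and crossings

We study parts of $P$ in isolation, started at arbitrary nodes.

**Definition 7.2.** A *trace* is a path of distinct legal nodes of $P$ which follows the arcs dictated by $y$. It *guesses* a bit if its first touch of that bit is a check. It *crosses* an interval $I\subseteq\{1,\dots,M\}$ if it touches every bit of $I$ and guesses fewer than $r$ of them.

Let $p(N,m)$ be the largest probability that some trace from $x$ within $H$ crosses $I$. The maximum is over sets $H$ of at most $N$ nodes, nodes $x\in H$, intervals $I$ of $m$ bits, and fixed values of the bits outside $I$.

Guessed bits are those which the starting node must already know. Correctness forces crossings, while guesses are unlikely to be right.

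**Lemma 7.3.** *For every $y$, the execution of $P$ is a trace which crosses $\{1,\dots,M\}$.*

**Lemma 7.4.** *Fix a node $x$ and the bits outside a set $I$. The probability that some trace from $x$ guesses at least $g$ bits of $I$ is at most $2^{-g}$.*

**Lemma 7.5.** *If $m\ge2r$ then $p(N,14m)\le p(N,m)^9$.*

### 7.3 Skeletons and sweeps

Put $R=w^{1/10}$. We will show that multiplying $N$ by $R$ only modestly increases the length that can be crossed.

**Definition 7.6.** Given $x\in H$, choose at most $R$ bags whose deletion leaves components of $H$ of size at most $|H|/R$. Add a bag containing $x$, and close the collection under least common ancestors. The set $S$ of nodes of $H$ in these *chosen bags* is a *skeleton* of $(H,x)$.

There are at most $4R$ chosen bags, so $|S|\le4w^{8/5}$. This is too few nodes for any of them to be likely to guess $2r$ bits. As a result, a long crossing must carry one window of $r$ known bits steadily from left to right.

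**Definition 7.7.** Let $C$ be an interval and let $\Delta\ge r$. A *sweep* of $C$ at scale $\Delta$ is a trace $x_0,\dots,x_\tau$ in $H$ with $x_0\in S$, together with a nondecreasing integer function $\lambda$ on $\{0,\dots,\tau\}$. Writing $W(t)=\{\lambda(t)-r,\dots,\lambda(t)-1\}$, we require:

- **(S1)** Every bit of $C$ touched by $x_t$ is within distance $\Delta$ of $\lambda(t)$.
- **(S2)** For each $t$ there is $t'\ge t$ with $\lambda(t')=\lambda(t)$ such that $x_t,\dots,x_{t'}$ guesses all of $W(t)$.
- **(S3)** Any $\Delta$ consecutive bits of $C$ include some $\lambda(t)$ with $x_t\in S$.

**Lemma 7.8.** *Suppose $m\ge2r$ and $p(N,m)\le w^{-3}$. Let $|H|\le RN$, let $S$ be a skeleton of $(H,x)$, and put $\Delta=12m$. Let $I$ be an interval of $(L+2)\Delta$ bits, where $L$ is a positive integer with $12(L+2)\le R$, and let $C$ be its middle $L\Delta$ bits. Fix the bits outside $I$. The probability that a trace from $x$ within $H$ crosses $I$, while $H$ contains no sweep of $C$ at scale $\Delta$, is at most $5w^{-2/5}$.*

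Each kind of modularity makes sweeps unlikely. In the next two lemmas $S$ is a skeleton, $C$ has $L\Delta$ bits, and the bits outside $C$ are fixed.

**Lemma 7.9.** *Suppose $h\le w/256$, and put $\kappa'=r/\log(w/h)$. If $L\ge1000\kappa'^2$, then $H$ contains a sweep of $C$ at scale $\Delta$ with probability at most $1/w$.*

The reason is that a sweep rarely meets a small separator which was chosen in advance. Each stretch of input therefore reveals information about where the sweep will end, and the skeleton is too small to hold that much information.

**Lemma 7.10.** *For each $\sigma\ge1$ there is $A_\sigma\ge2$ such that the following holds. If the adhesion is at most $\sigma$, $L=10$ and $\Delta\ge A_\sigma(h/w+r^2)$, then $H$ contains a sweep of $C$ at scale $\Delta$ with probability $O_\sigma(w^{-2/5})$.*

Iterating these lemmas gives the lower bounds.

**Theorem 7.11.** *There is an absolute constant $A$ such that the following hold for sufficiently large $r$, depending on $\sigma$ in (b).*

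*(a) If $h\le w/256$ and $\kappa'=r/\log(w/h)$, then*
$$\log|P|\ge\frac r{10}\left\lfloor\frac{\log(M/2r)}{\log(A\kappa'^2)}\right\rfloor.$$

*(b) If $h\le w^{3/2}$, the adhesion is at most $\sigma$, and $m_0=\lceil A_\sigma(h/w+r^2)\rceil$, then*
$$\log|P|\ge\frac r{10}\left\lfloor\frac{\log(M/m_0)}{\log A}\right\rfloor.$$

## 8 Illustrative Example

Consider a structure with source $A$ and two sinks, Dock and Wait. Its arcs are as follows.

| Node | $\mathbf s$ arc | $\mathbf f$ arc |
|---|---|---|
| $A$ | $B$ | $C$ |
| $B$ | Dock | Wait |
| $C$ | Wait | Dock |

It has only trivial modules, and its essential complexity is 4. Write $\neg$ for the decorator which exchanges $\mathbf s$ and $\mathbf f$. The BT
$$T=(A\to B)\;?\;(\neg A\to\neg C)$$
is a probe which succeeds exactly when the route reaches Dock. If both sinks are decorated to return Running, then $(T\to\text{Dock})\;?\;\text{Wait}$ is an implementation of essential complexity 1.

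The second copy of $A$ is there because the module $A\to B$ reports that it failed, but not which child failed. The tree must tick $A$ again to find out. Nor can it tick actions speculatively. The tree $(B\to A)\;?\;(\neg C\to\neg A)$ is the same Boolean function as $T$, but it wrongly selects $B$ when $A$ fails and $B$ is Running.

In a shift structure the information lost at an interface is a whole window of $r$ outcomes. Recovering it means replaying part of the mission, and the replay loses information at its own interfaces. Theorem 7.11 shows that this cost recurs at every scale.

## 9 Conclusions and future work

For binary decision structures with black-box actions, we determined the worst-case cost of bounding essential complexity, the number of return values, or treewidth, up to constant factors in the exponent. Any such bound substantially below $n$ has superpolynomial cost. Among controllers of comparable treewidth, $k$-BTs achieve the best possible order of exponent.

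These results concern the worst case, and it would be useful to approximate the smallest modular implementation of a given structure. Our implementations may have cycles, but the structures being implemented do not, and the trade-off for cyclic sources remains to be found. A further question is how many actions can be replaced by pure Conditions before the lower bounds cease to be provable by these methods.

## A Proofs

### A.1 Section 4 proofs

**Proof of Lemma 4.3.** For a module $X$, let $s(X)$ be its source and let $o(X)$ be the set of heads of arcs leaving it. Then $|o(X)|\le d$. Put $\partial X=\{s(X)\}\cup o(X)$. By induction over the module decomposition, we build a tree decomposition of $X\cup o(X)$, covering the arcs with tail in $X$, whose root bag contains $\partial X$. For a single node, the one bag $\partial X$ suffices.

Otherwise, call a factor of $X$ *plain* if it has in-degree and out-degree 1 in the quotient. The quotient has cyclomatic complexity at most $e$. So it has at most $e$ sinks, at most $e-1$ nodes of in-degree above 1, and at most $e-1$ nodes of out-degree above 1. Hence at most $3e$ factors are not plain, and at most $4e$ arcs leave them. Let the root bag consist of $o(X)$ and the sources of the non-plain factors and of their successors.

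For each maximal path $Y_1,\dots,Y_p$ of plain factors, followed by $Y_{p+1}$, attach to the root the chain of bags
$$o(X)\cup\{s(Y_i),s(Y_{i+1}),s(Y_{p+1})\},\qquad i=1,\dots,p.$$
Adjacent bags share at most $d+2$ nodes. For every factor $Y$, some bag now contains $\partial Y$. Attach the decomposition of $Y$ there. The intersection at this attachment is $\partial Y$, of size at most $d+1$. ∎

### A.2 Section 6 proofs and the upper bounds

If $u$ comes after $v_j$, a constant is an $(i,j,u,\varphi)$-probe. Any other probe of length 1 is a single copy of $u$. Its decorator sends a value to $\varphi$ of the head of the corresponding arc, or to Running if there is no such arc.

**Proof of Lemma 6.2.** If $\rho_l$ does not exist, the first $A_x$ makes the correct selection and returns Running. Otherwise $A_x$ succeeds for $x=\rho_l$ and fails for every other $x$. So $B_{\rho_l}$ is the only $B_x$ ticked, and the Fallback returns its value. If that value is Running, nothing further is ticked. ∎

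**Proof of Theorem 5.1(a).** Put $b=\max(1,e-1)$. Every binary probe of length at most $b$ can be built with cyclomatic complexity at most $e$ and at most $3b$ nodes. For length 1 this was noted above. Otherwise, copy the nodes among $v_{i+1},\dots,v_j$ which are reachable from $u$. Send each arc leaving this set to its own constant, which returns $\varphi$ of the original head. Decorate values without arcs to Running. At most $e-1$ nodes have two out-arcs, as required.

Now apply Lemma 6.2 recursively, forming Sequences and Fallbacks by module expansion. The top quotient of $A\to B$ is a path, whose factors are obtained by splitting $A$ and $B$ into Sequences as far as possible [1, Lemma 6.11 and the proof of Theorem 6.15]. Its essential complexity is therefore the larger of those of $A$ and $B$. The same holds for Fallback.

There are at most $\lceil\log(n/b)\rceil\le\lceil\log(2n/e)\rceil$ levels, and each multiplies the size by at most $2n$. ∎

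**Proof of Lemma 6.3.** Delete the boxes which are unreachable from the first, leaving $B_1,\dots,B_q$. For each $j>1$, the prefixes which name $B_j$ but do not contain it form an interval. No prefix lies in more than $k-t$ of these intervals. Colour the intervals greedily with the $k-t$ non-final values, so that overlapping intervals differ, and let $a_j$ be the colour for $B_j$.

Let each box report the outcome "$B_j$" by the value $a_j$. Put $T_1=B_1$ and $T_j=T_{j-1}*_{a_j}B_j$. Suppose $B_i$ returns $a_j$. For $i<l<j$, the prefix ending just before $B_l$ names both $B_l$ and $B_j$, so $a_l\ne a_j$. Hence $B_j$ is the next box ticked. Final values and Running pass directly to the root. So $T_q$ runs the network. ∎

**Proof of Lemma 6.4.** Split the range $(i,j]$ of the probe into at most $K$ nonempty ranges of length at most $\ell$. At each internal endpoint $l$, cover $F_l$ by $2^g$ nonempty groups of at most $t$ nodes, allowing repeated groups. Assign each node to one group containing it.

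A *bank* for a range $(l,l']$ and a group $X\subseteq F_l$ has one box for each $x\in X$. This box is an $(l,l',x,\cdot)$-probe, and it will be entered only when $\rho_l=x$. We arrange banks in a tree, starting from the first range and $X=\{u\}$.

For the last range, a single bank returns $\varphi(\rho_j)$. For any other range, use a complete binary tree of banks with $g+1$ levels, all for the same range and group.

- On level $a\le g$, box $x$ finds bit $a$ of the index of the group assigned to $\rho_{l'}$. It names box $x$ in the corresponding child bank.
- On level $g+1$ this group $X'$ is known. Box $x$ finds $\rho_{l'}\in X'$. It names the box $\rho_{l'}$ in a new child bank, from which the construction continues for the next range and the group $X'$.

Every box has at most $t$ outcomes, so it can be built with size at most $N$.

Since $t\ge2$, we have $g\le\log c$ and $Kg\le3\log c$. The tree of banks thus has at most $c^3$ leaves and at most $K(g+1)\le6\log c$ levels. It contains at most $6tc^3\log c\le c^4$ boxes.

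List the banks in depth-first preorder. A box which is named by a prefix and lies outside it belongs to the current bank, to one of its children, or to the second child of one of its ancestors. There are at most $t(6\log c+2)\le k-t$ such boxes, so Lemma 6.3 applies. ∎

**Proof of Theorem 5.2(a).** If $k<\sqrt c$, then $\kappa\le2$ and $E=\Omega(\log n)$. Lemma 6.2 then gives a BT of size at most $(2c)^{\lceil\log n\rceil}=c^{O(E)}$.

Otherwise $t\ge2$, because $c\ge2A_0$ is large. Lemma 6.3, with single copies as boxes, builds all probes of length at most $k/2$ with at most $t$ values, with size at most $k$. Repeated use of Lemma 6.4 gives size $c^{O(1+\log(n/k)/\log K)}$.

It remains to show that $\log K=\Omega(\log2\kappa)$. We have $K\ge\max(2,(\log c)/g)$ and $g\le\log(c/k)+\log\log c+O(1)$. If $c/k\ge\log c$, then $K=\Omega(\kappa)$. Otherwise $K=\Omega(\log c/\log\log c)$, while $\kappa\le\log c$. ∎

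### A.3 Section 7 proofs and the lower bounds

Subpaths of traces are traces, and all traces from one node are prefixes of a single maximal trace. A trace which crosses an interval crosses each of its subintervals. We use two further facts.

- **(F1)** The maximal trace from $x$ within $H$ which touches no bit of a set $U$ depends only on the bits outside $U$. So does the node which follows it. If the trace is empty, we take this node to be $x$.
- **(F2)** The first $r$ bits of any maximal interval of bits touched by a trace are guessed. Indeed, reading one of them would touch the bit just before the interval.

**Proof of Lemma 7.3.** An illegal node returns Running and would be wrongly selected. No node repeats, since the execution stops. So the execution is a trace, and it ends at position $M$.

Suppose position $i+1$ were ticked before any tick of position $i$. Change both of these route actions to Running. Then $P$ selects the later one and $Z_{r,M}$ selects the earlier, a contradiction. Hence positions are first ticked in the order $1,\dots,M$, and every bit is read before it is checked. ∎

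**Proof of Lemma 7.4.** Run from $x$, revealing the bits of $I$ one at a time as they are first touched. A bit revealed by a check must equal a value determined by the bits already revealed, or the trace ends. The first $g$ such tests all pass with probability at most $2^{-g}$. ∎

**Proof of Lemma 7.5.** Since $9(m+r)+r\le14m$, it suffices to consider an interval $I$ of $9(m+r)+r$ bits. Fix its last $r$ bits. Divide the remainder $I'$ into intervals $I_1,\dots,I_9$ of $m$ bits, each followed by a gap of $r$ bits. Let $U_j$ be the part of $I'$ from the start of $I_j$ onwards, and put $U_{10}=\emptyset$.

Let $z_j$ be the node following the maximal trace from $x$ within $H$ that avoids $U_j$. Let $\mathcal E_j$ be the event that $z_j$ exists and some trace from $z_j$ within $H$ crosses $I_j$ while avoiding $U_{j+1}$. By (F1), $z_j$ and $\mathcal E_1,\dots,\mathcal E_{j-1}$ do not depend on the bits of $I_j$. Given all other bits, $\mathcal E_j$ has probability at most $p(N,m)$. So all nine events hold with probability at most $p(N,m)^9$.

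Now suppose a trace from $x$ within $H$ crosses $I$. By (F2), the bits of $I'$ which it has touched form an initial segment of $I'$ at all times. The gaps prevent one node from touching both $I_j$ and $U_{j+1}$. So all of $I_j$ is touched before $U_{j+1}$ is. As $I_j$ is untouched before $z_j$, the trace from $z_j$ guesses the same bits of $I_j$ as the whole trace does. Hence every $\mathcal E_j$ holds. ∎

**Proof of Lemma 7.8.** Write $I=\{a+1,\dots,b\}$, and divide it into at most $R$ blocks of $m$ bits. We exclude two events.

- **(B1)** A trace from some node of $S$ guesses at least $2r$ bits of $I$. By Lemma 7.4 this has probability at most $|S|w^{-2}\le4w^{-2/5}$.
- **(B2)** A trace within $H\setminus S$, starting at an out-neighbour of $S$, crosses a block. Such a trace stays in a component of at most $N$ nodes. So this has probability at most $2|S|Rw^{-3}\le w^{-2/5}$.

Assume that neither occurs, and that a trace from $x$ within $H$ crosses $I$. Stop it at the first node touching bit $b-r$, and call the result $x_0,\dots,x_\tau$. Cut this trace just before each node of $S$ to obtain *legs*.

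*Claim: no leg touches all of $5m$ consecutive bits of $I$.* Such bits include four whole blocks, and the first node of the leg touches at most two of them. The rest of the leg touches every bit of two others. By (B2) it guesses at least $r$ bits in each. These bits are also guessed by the whole leg, contradicting (B1).

*Construction of $\lambda$.* Let $\lambda(\tau)$ be the position of $x_\tau$, so $b-r\le\lambda(\tau)\le b$. Working backwards, let $\lambda(t)$ be the position of $x_t$ if that position lies in $W(t+1)$. Otherwise let $\lambda(t)=\lambda(t+1)$. Then $\lambda$ is nondecreasing, with steps of at most $r$.

Let $t'$ be the last time with $\lambda(t')=\lambda(t)$. Then $x_{t'}$ checks $W(t)$, and none of $x_t,\dots,x_{t'-1}$ reads a bit of $W(t)$. This gives (S2). In particular the whole trace guesses $W(0)$. Hence $W(0)\not\subseteq I$, and $\lambda(0)\le a+r$.

Whenever $\lambda(t)<\lambda(t+1)$, the node $x_t$ has position $\lambda(t)$. The intervals touched by successive such nodes overlap. So, for $t<t'$,
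$$x_t,\dots,x_{t'-1}\text{ touch every bit from }\lambda(t)\text{ to }\lambda(t')-r.\tag{$*$}$$

*Property (S3).* The function $\lambda$ starts to the left of $C$ and ends to its right, and $x_0\in S$. If (S3) failed for some $\Delta$ consecutive bits, a single leg would carry $\lambda$ past all of them. By $(*)$ that leg would touch $\Delta-r\ge5m$ consecutive bits of $I$, contrary to the Claim.

*Property (S1).* Discard the trace before the first time $t$ with $x_t\in S$ and $\lambda(t)>a+r$. This preserves (S2) and (S3). Consider a remaining leg, starting at time $t$, so that $W(t)\subseteq I$. Suppose it touches a bit $\beta\in C$ at time $t'$.

By the Claim, the maximal interval touched by the leg around $\beta$ lies in $I$ and has fewer than $5m$ bits. By (F2), the trace from $x_t$ guesses its first $r$ bits. That trace also guesses $W(t)$, so by (B1) these two sets meet. Thus $|\beta-\lambda(t)|<5m+r$. Also $\lambda(t')-\lambda(t)<5m+r$, by $(*)$ and the Claim. Therefore $|\beta-\lambda(t')|<10m+2r\le\Delta$. ∎

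**Proof of Lemma 7.9.** Since $|S|\le w^2$, it suffices to bound by $w^{-3}$ the probability of a sweep from a fixed $x_0\in S$. Put $D=\sqrt{w/h}\ge16$ and $J=\lfloor16\kappa'\rfloor+1$. As $\kappa'\ge1$, the interval $C$ contains $\lceil12\kappa'\rceil$ disjoint intervals $G$, each made of consecutive zones $G_0,\dots,G_J$ of $4\Delta$ bits.

Fix one such $G$, and put $U_j=G_j\cup\dots\cup G_J$. Let $\pi$ be the maximal trace from $x_0$ within $H$ which touches no bit of $C$ to the right of $G$. Let $z_j$ be its first node touching $U_j$. Define $\Omega_G$ as the event that $\pi$ has a node $X\in S$, at or after $z_J$, with the following property:

> For each $1\le j\le J$ and each node $z$ of $\pi$ from $z_j$ to $X$, the part of $\pi$ starting at $z$ guesses at least $r$ bits of $U_{j-1}$.

By (F1), $\Omega_G$ does not depend on the bits of $C$ to the right of $G$.

*Claim: a sweep from $x_0$ implies $\Omega_G$.* By (S3), choose $X=x_{t^*}\in S$ with $\lambda(t^*)$ in the third quarter of $G_J$. By (S1), all nodes $x_t$ with $\lambda(t)\le\lambda(t^*)$ belong to $\pi$. Applying (S3) to the second quarter of $G_J$, and then (S2), shows that $G_J$ is touched before time $t^*$.

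If $x_t$ lies between $z_j$ and $X$, then by (S1) and monotonicity $\lambda(t)$ is at most $\Delta$ to the left of $G_j$. So $W(t)\subseteq U_{j-1}$, and (S2) supplies the required guesses within $\pi$.

*Claim: for any fixed values of the bits outside $G$, $\Pr[\Omega_G]<2/D$.* Suppose otherwise, and let $Q$ be the distribution conditioned on $\Omega_G$. Take $X$ to be the first node with the stated property. Let $Y_j$ denote the bits of $G_j$.

Fix $1\le j\le J$. For each value of $Y_0,\dots,Y_{j-2}$, weight the nodes of $P$ by the conditional distribution of $X$ under $Q$. Lemma 3.1 gives a set $V$ of at most $Dh$ nodes such that every component of $P-V$ has weight at most $1/D$. (For values of $Q$-probability zero, take $V=\emptyset$.)

The set $V$ does not depend on the bits of $U_{j-1}$. By Lemma 7.4, the probability that a trace from some node of $V$ guesses $r$ bits of $U_{j-1}$ is at most $Dh/w=1/D$. Under $Q$ it is therefore at most $1/2$. So with $Q$-probability at least $1/2$, the path from $z_j$ to $X$ avoids $V$, and these two nodes lie in the same component of $P-V$.

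On $\Omega_G$, the node $z_j$ is a function of $Y_0,\dots,Y_{j-1}$, by (F1). Suppose $X$ were resampled from its conditional distribution given only $Y_0,\dots,Y_{j-2}$. It would then share a component with $z_j$ with probability at most $1/D$.

The relative entropy between the true and resampled joint distributions is a conditional mutual information. By the data-processing inequality [23], an event with probabilities $\alpha$ and $\beta$ under two distributions forces their relative entropy to be at least $\alpha\log(1/\beta)-1$. Hence
$$\mathbf I_Q(X;Y_{j-1}\mid Y_0,\dots,Y_{j-2})\ \ge\ \tfrac12\log D-1\ \ge\ \tfrac14\log D\ =\ \frac r{8\kappa'}.$$
Summing over $j$, the chain rule shows that $X$ has entropy at least $Jr/(8\kappa')>2r$. This contradicts $|S|\le w^2$, and proves the Claim.

Finally, $2/D\le D^{-1/2}=w^{-1/(4\kappa')}$. Reveal the intervals $G$ from left to right. All the events $\Omega_G$ hold with probability at most $w^{-\lceil12\kappa'\rceil/(4\kappa')}\le w^{-3}$. ∎

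**Proof of Lemma 7.10.** Define a graph $\Gamma$ on $S$, with an arc from $x$ to $x'$ if $H$ has a directed path from $x$ to $x'$ with no internal node in $S$. The chosen bags are closed under least common ancestors. So each component of the tree with those bags removed is adjacent to at most two of them. Each component of $H\setminus S$ therefore has at most $2\sigma$ neighbours in $S$, and $\Gamma$ has out-degree at most $4\sigma$.

Let $S_0\subseteq S$ consist of the nodes which some chosen bag shares with its parent, so $|S_0|\le4\sigma R$. The tree path between two chosen bags uses the parent edge of one of them. Hence a path in $H$ which avoids $S_0$ meets at most one chosen bag.

For $x\in S$, let $q(x)$ be the node following the maximal trace from $x$ within $H$ that avoids $C$. By (F1), it does not depend on the bits of $C$. If $q(x)$ exists and the $r$ bits it checks lie in $C$, call these bits the *key* of $x$. Call $x$ *active* if it has a key and $q(x)$ is legal. Being active prescribes the value of every bit of the key.

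Put $\gamma=\lceil\log4\sigma\rceil+4$. Divide $C$ into parts $C_1,\dots,C_{10}$ of $\Delta$ bits. Choose $\nu=\lfloor\Delta/((\gamma+2)r)\rfloor$ disjoint *cells* in $C_5$, each of $(\gamma+2)r$ consecutive bits. For large enough $A_\sigma$ we have $\nu\ge\max(r,2h/(wr))$. We exclude four events.

1. *A node of $S_0$ is active.* This has probability at most $4\sigma R/w$.
2. *An arc of $\Gamma$ joins two active nodes with disjoint keys.* This has probability at most $4\sigma|S|/w^2$.
3. *A path in $\Gamma$ has at most $r$ nodes, all active, whose keys cover at least $\gamma r$ bits.* This has probability at most $|S|\,r(4\sigma)^r2^{-\gamma r}\le1/w$.
4. *For some chosen bag, every cell contains the keys of at least $r$ active nodes of that bag.*

To bound event 4, suppose $h_i$ nodes of a given bag have their keys inside cell $i$. The number of these which are active has mean $h_i/w$, and these numbers are independent for different cells. By Markov's inequality and the AM–GM inequality, the probability for this bag is at most
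$$\prod_{i=1}^\nu\frac{h_i}{wr}\le\Big(\frac h{\nu wr}\Big)^\nu\le\frac1w.$$
There are at most $4R$ chosen bags. So the four events have total probability $O_\sigma(w^{-2/5})$.

Suppose there is a sweep and none of events 1–3 occurs. We show that event 4 does. By (S3), choose times $t_1<t_2$ at nodes of $S$ with $\lambda(t_1)\in C_3$ and $\lambda(t_2)\in C_8$.

Let $x_t\in S$ with $t_1\le t\le t_2$. By (S2), the sweep from $x_t$ touches $C$ before $\lambda$ changes, and the first node to do so is $q(x_t)$. By (S1) and $r\le\Delta$, all bits touched by this node lie in $C$, within distance $\Delta$ of $\lambda(t)$. So $x_t$ is active.

These nodes form a path in $\Gamma$ whose keys begin to the left of $C_5$ and end to its right. As event 1 fails, they all lie in one chosen bag. As event 2 fails, consecutive keys overlap.

Fix a cell. Take the first key containing a bit to its right, and the last earlier key containing a bit to its left. The keys strictly between these lie inside the cell and cover at least $\gamma r$ of its bits. As event 3 fails, there are more than $r$ of them. This holds for every cell, so event 4 occurs. ∎

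**Proof of Theorem 7.11.** In case (a), take $m_0=2r$ and $L=\lceil1000\kappa'^2\rceil$. In case (b), take the stated $m_0$ and $L=10$. Since $\kappa'\le r$, in both cases $12(L+2)\le R$ for large $r$. Put $\Lambda=168(L+2)$. We show by induction that
$$p(R^j,\Lambda^jm_0)\le w^{-3}\qquad\text{whenever }\Lambda^jm_0\le M.$$
For $j=0$, a single node cannot touch $m_0\ge2r$ bits.

For the inductive step, put $m=\Lambda^jm_0$. Lemma 7.8, with Lemma 7.9 or 7.10, gives
$$p\big(R^{j+1},12(L+2)m\big)=O(w^{-2/5})\le w^{-1/3}.$$
Lemma 7.5 then gives $p(R^{j+1},\Lambda m)\le w^{-3}$.

By Lemma 7.3, $P$ crosses every interval with probability 1. Hence $|P|>R^j$ whenever $\Lambda^jm_0\le M$. Both bounds follow. ∎

We also need a trivial lower bound. Every action of a path on $n$ nodes is selected on some input, so each implementation of this path has size at least $n$. The path has width 1.

**Proof of Theorem 5.1(b).** If $n/e$ is below a constant depending on $d$, use the path. Otherwise $n$ is large. Take $r=\lceil\frac34\log n\rceil$ and $M=\lfloor n/w\rfloor$. By Lemma 4.3, Theorem 7.11(b) applies with $h=7e+d\le w^{3/2}$ and $\sigma=d+2$. We have
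$$M/m_0=\Omega\big(\min\{n/e,\ n^{1/4}/\log^2n\}\big)=\Omega\big((n/e)^{1/5}\big).$$
So $\log|P|=\Omega(\log n\cdot\log(2n/e))$. ∎

**Proof of Theorem 5.2(b).** If $E$ is below a suitable constant, use the path, since $n\ge c$. Otherwise let $w$ be the power of two with $\frac12\sqrt{ck}<w\le\sqrt{ck}$. Put $M=\lfloor n/w\rfloor$ and $h=9k$.

For large enough $A_0$, the width of $Z_{r,M}$ is at most $2w\le c$, and $r\ge\frac13\log c$ is large. Also $w/h\ge(c/k)^{1/4}\ge256$, so $\kappa'\le4\kappa$.

We have $M\ge\frac12\sqrt{n/k}$ and $r\le\log c\le\kappa\log(n/k)$. Since $n/k\ge A_0$ and $E$ are both large,
$$\log(M/2r)\ \ge\ \tfrac14\log(n/k)-\log\kappa\ \ge\ \tfrac18\log(n/k).$$
Theorem 7.11(a) now gives $\log|P|=\Omega(E\log c)$. ∎

### A.4 Remaining Section 5 proofs

**Proof of Corollary 5.3.** The first statement is immediate from Theorem 5.1. For the second, take $c=n$ and $B=n/k$. When $B\ge A_0$, the exponent $E$ is bounded exactly when $\log B=O(\log(2\log n/\log B))$. This holds exactly when $B\le(\log n)^{O(1)}$. When $B<A_0$, use the construction for $k=\lfloor n/A_0\rfloor$. ∎

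**Proof of Corollary 5.4.** Take the structure given by Theorem 5.2(b) with $c=A_0k$. Lemma 6.3, with single copies as boxes and no final values, implements it by a $c$-BT of size at most $n$. Since $n/k\ge\sqrt n$ and $\kappa\le\log c$, we have $E\log c=\Omega(\log n\cdot\log k/\log\log k)$. ∎
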